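\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}

\title[Complete Separation Criteria]{Complete Separation Criteria for Nested Covariance Determinants}
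\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Graphical model, latent projection, noncommutative rank, trek separation, Verma constraint}

\begin{document}

\begin{abstract}
Many of the polynomials that vanish on the covariance matrices of a mixed graph model are nested determinants. Drton, Robeva and Weihs explained such constraints by restricted trek separation when the graph is acyclic, the nesting has one level, and the treks have a swapping property. They asked for necessary conditions, for algorithms, and for an extension to cycles. We give two criteria that need neither swapping nor a bound on the nesting. The first is necessary and sufficient for every acyclic graph: a polynomial in the covariances of $k$ variables is a constraint if and only if it is a constraint of some latent projection whose size is bounded in terms of $k$. Thus every nested determinant has a finite list of separation patterns. The second criterion replaces separating vertices by subspaces, allows cycles, and can be checked in polynomial time. It holds if and only if the nested determinant vanishes for vector-valued variables of every dimension. We also show that nested determinants satisfying this criterion define the model of every globally identifiable graph.
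\end{abstract}
\maketitle

\section{Introduction}

Let $G=(V,\mathcal D,\mathcal B)$ be a mixed graph, with directed edges $\mathcal D$ and bidirected edges $\mathcal B$. Its linear structural equation model postulates that
\begin{equation}\label{eq:sem}
X_v=\sum_{u\in\pa(v)}\lambda_{uv}X_u+\epsilon_v,\qquad v\in V,
\end{equation}
where two of the Gaussian errors may be correlated only if a bidirected edge joins their vertices. Write $\cM(G)$ for the resulting set of covariance matrices $\Sigma=(\sigma_{uv})$, and $\cI(G)$ for the ideal of polynomials that vanish on it. One would like to read membership in $\cI(G)$ off the graph.

For minors of $\Sigma$ this can be done. The tetrad representation theorem ties a vanishing $2\times2$ minor to a choke point \cite{SGS}, and trek separation treats minors of any size \cite{STD,DST}. Other constraints are less well understood.

\begin{example}\label{ex:verma}
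The Verma graph has edges $1\to2\to3\to4$, $1\to3$ and $2\bi4$. Its ideal contains
\begin{equation}\label{eq:verma}
f_{\rm Verma}=
\begin{vmatrix}|\Sigma_{123,123}|&|\Sigma_{123,124}|\\ \sigma_{13}&\sigma_{14}\end{vmatrix}
=-\begin{vmatrix}
0&0&\sigma_{13}&\sigma_{14}\\
\sigma_{11}&\sigma_{12}&\sigma_{13}&\sigma_{14}\\
\sigma_{21}&\sigma_{22}&\sigma_{23}&\sigma_{24}\\
\sigma_{31}&\sigma_{32}&\sigma_{33}&\sigma_{34}
\end{vmatrix}.
\end{equation}
Now let $1,2,3,4$ be vertices of a large graph. Trek separation does not tell us when that graph imposes the constraint $f_{\rm Verma}=0$.
\end{example}

Drton, Robeva and Weihs \cite{DRW} initiated the study of such determinants of determinants. We use the numbering of the July 2018 version of their paper. For acyclic graphs, their Theorem 4.4 expresses the rank of a restricted covariance matrix through restricted trek separation. Their Theorem 5.3 and Corollary 5.6 use this formula to decide whether a singly nested determinant vanishes, assuming a swapping property and a further determinantal identity. Their Theorem 3.7 describes $\cM(G)$ by nested determinants when $G$ is globally identifiable and all vertices but the last are ancestral. They leave open recursive nesting, necessary conditions, algorithms and cycles (Problems 7.1, 7.3, 7.6 and 7.7), as well as an explanation of the pentad.

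Van Ommen and Drton \cite{vOD} later represented the constraints of half-trek identifiable graphs by determinants like the last one in \eqref{eq:verma}, and asked for a separation criterion for these. Sturma and Drton \cite{SD} give a sufficient condition for the nonvanishing of certain determinants whose treks are confined to subgraphs.

In this paper we prove criteria that are necessary as well as sufficient. After the background in Section~\ref{sec:background}, Section~\ref{sec:choke} treats the setting of \cite{DRW}, that is, scalar variables and acyclic graphs. We show that all constraints on $k$ variables are caused by separation at a set of vertices whose size depends only on $k$ (Theorem~\ref{thm:choke}). This characterizes the graphs that impose any given nested determinant, although the bound is very large. Section~\ref{sec:subspace} extends the rank formula of \cite{DRW} to matrices that combine many restrictions, and to cyclic graphs (Theorem~\ref{thm:rank}). Section~\ref{sec:nested} derives a polynomial-time criterion for recursively nested determinants (Theorem~\ref{thm:nested}) and removes ancestrality from the description of $\cM(G)$ (Theorem~\ref{thm:global}). This second criterion characterizes vanishing in all dimensions, and for scalar variables alone it is only sufficient. Section~\ref{sec:beyond} shows that an efficient and exact scalar criterion would solve Edmonds' problem. Open questions are collected in Section~\ref{sec:discussion}.

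\section{Background}\label{sec:background}

\subsection{Models and treks}
Graphs have no self-loops, but they may have directed cycles unless we say otherwise. We allow each $X_v$ to take values in $\R^d$. Then $\Lambda$ and $\Omega$ are $V\times V$ matrices of $d\times d$ blocks. The block $\Lambda_{uv}$ is zero unless $u\to v$, and $I-\Lambda$ is invertible. The matrix $\Omega$ is positive definite, and $\Omega_{uv}=0$ unless $u=v$ or $u\bi v$. Let $\cM_d(G)$ be the set of all matrices
\[
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\]
Thus $\cM_1(G)=\cM(G)$, and $\Sigma\otimes I_d\in\cM_d(G)$ for all $\Sigma\in\cM(G)$. Following \cite{DRW}, for $P,Q\subseteq V$ we put
\[
\Sigma^{(P,Q)}=[(I-\Lambda)_{P,P}]^{-T}\,\Omega_{P,Q}\,[(I-\Lambda)_{Q,Q}]^{-1},
\]
and we pad this matrix with zeros to size $V\times V$. It is defined for generic parameters.

As in \cite{STD}, the \emph{trek digraph} $\tilde G$ has a left node $v'$ and a right node $v''$ for each $v\in V$. An edge $u\to v$ gives arcs $v'\to u'$ and $u''\to v''$, with weights $\Lambda_{uv}^T$ and $\Lambda_{uv}$. If $u=v$ or $u\bi v$, there is an arc $u'\to v''$ with weight $\Omega_{uv}$. A \emph{trek} from $a$ to $b$ is a directed walk from $a'$ to $b''$. It is \emph{$(P,Q)$-restricted} if it stays in $Z=P'\cup Q''$. If $\Theta$ is the block matrix of arc weights, then block triangular inversion gives
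\begin{equation}\label{eq:walks}
\Sigma^{(P,Q)}_{ab}=\big[(I-\Theta_{Z,Z})^{-1}\big]_{a',b''},\qquad a\in P,\ b\in Q.
\end{equation}
Sets $A$ and $B$ are \emph{$(P,Q)$-restricted trek separated} by $(S_L,S_R)$ if all $(P,Q)$-restricted treks from $A$ to $B$ meet $S_L'\cup S_R''$.

\subsection{Latent projections}
Let $W\subseteq V$ and $H=V\setminus W$. The \emph{latent projection} $G_W$ has vertex set $W$. For distinct $u,v\in W$,
\begin{itemize}
\item it lacks $u\bi v$ exactly when $u$ and $v$ are $(H\cup\{u\},H\cup\{v\})$-restricted trek separated by $(\emptyset,\emptyset)$;
\item it lacks $u\to v$ exactly when no directed path from $u$ to $v$ has all interior vertices in $H$.
\end{itemize}
So $G_W$ records only separation statements. The arcs of its trek digraph correspond to the paths in $\tilde G$ between distinct nodes of $W'\cup W''$ whose interior avoids $W'\cup W''$. In particular, projecting in stages gives the same graph as projecting at once. If $G$ is acyclic and $\Sigma\in\cM(G)$, then substitution in \eqref{eq:sem} shows that $\Sigma_{W,W}\in\cM(G_W)$.

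\subsection{Noncommutative rank}
We use the following combination of \cite[Theorem 1]{FR}, \cite[Lemma 1.8 and Corollary 3.2]{DM} and \cite[Theorem 1.5]{IQS}. Rectangular matrices reduce to square ones by padding with zeros.

\begin{theorem}\label{thm:nc}
Let $\mathcal X$ be a space of linear maps $\R^\alpha\to\R^\beta$. Let $c$ be the maximum of $\dim U-\dim\mathcal XU$ over subspaces $U\subseteq\R^\alpha$, where $\mathcal XU$ is the span of all images of $U$. For every $e\ge\max(\alpha,\beta)$, a generic element of $\mathcal X\otimes\R^{e\times e}$ has a kernel of dimension $ec$. Given rational matrices spanning $\mathcal X$, a maximizing $U$ can be found in deterministic polynomial time.
\end{theorem}

\section{Choke sets}\label{sec:choke}

In this section $d=1$ and $G$ is acyclic. Every constraint of $G_W$ is then a constraint of $G$, but a projection may lose constraints.

\begin{definition}
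Let $O\subseteq W\subseteq V$. We call $W$ a \emph{choke set} for $O$ if $\cI(G)$ and $\cI(G_W)$ contain the same polynomials in the entries of $\Sigma_{O,O}$.
\end{definition}

\begin{theorem}\label{thm:choke}
There is a computable function $h$ such that, in every acyclic mixed graph, every set of $k$ vertices has a choke set of size at most $h(k)$.
\end{theorem}

Let $f$ be a polynomial in the entries of $\Sigma_{O,O}$, for instance a nested determinant of any shape and depth. Let $\mathcal H(f)$ be the list of acyclic mixed graphs that have at most $h(|O|)$ vertices, contain $O$, and have $f$ in their ideal. Up to renaming the vertices outside $O$, the list is finite. The theorem has the following immediate consequence.

\begin{corollary}\label{cor:list}
An acyclic mixed graph $G$ containing $O$ has $f\in\cI(G)$ if and only if $G_W\in\mathcal H(f)$ for some $W\supseteq O$. For fixed $f$, this can be checked in time polynomial in $|V|$.
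\end{corollary}

For a vanishing minor, it is enough to add a trek separator to $O$. The cut covering lemma of Kratsch and Wahlstr\"om \cite{KW}, applied to $\tilde G$, gives one small set that serves all minors. We borrow their strategy of bypassing one irrelevant vertex at a time. General constraints are not described by minimum cuts, however, so we need another way of finding that vertex.

A \emph{pattern matrix} is a matrix whose nonzero entries are distinct indeterminates. A \emph{network matrix} is a product of one or more pattern matrices in disjoint sets of indeterminates. To \emph{relax} a network matrix is to let it range over all complex matrices that are zero wherever it is identically zero.

\begin{lemma}\label{lem:relax}
There is a computable function $\beta$ with the following property. Let $M_1,\dots,M_n$ be network matrices in disjoint sets of indeterminates, with $n\ge\beta(k)$. Let $A$ and $B$ be complex matrices such that $\Gamma=AM_1\cdots M_nB$ has at most $k$ rows and at most $k$ columns. Then some $M_i$ can be relaxed without enlarging the Zariski closure of the set of values of $\Gamma$.
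\end{lemma}

The sizes of the $M_i$ are not bounded. We prove the lemma in Appendix~\ref{app:relax}.

\begin{proof}[Proof of Theorem~\ref{thm:choke}]
Let $V=[p]$ be topologically ordered, and let $|O|=k\ge1$. Put $\kappa=k(k+1)/2$ and
\[
t_0=0,\qquad t_{j+1}=t_j+(k+1)\,\beta(2t_j+k),\qquad h(k)=t_{\kappa+1}.
\]
Let $X(G)$ be the complex Zariski closure of $\{\Sigma_{O,O}:\Sigma\in\cM(G)\}$. It contains the matrices obtained from all complex parameters, with $\Omega$ symmetric. We show that if $p\ge h(k)$, then $X(G_{V\setminus\{v\}})\subseteq X(G)$ for some $v\notin O$. The reverse inclusion always holds, so the theorem follows by repetition.

For each $o\in O$, append a sink $o^+$ at the end of the order, with an edge $o\to o^+$ of free weight. Define row vectors $b_u\in\C^O$ by $b_{o^+}=e_o$ and $b_u=\sum_{u\to w}\lambda_{uw}b_w$. The new weights only rescale the variables in $O$, which preserves $X(G)$. Hence $X(G)$ is the closure of the set of values of
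\[
\phi=\sum_{u,w\in V}\omega_{uw}\,b_u^Tb_w.
\]

\emph{Step 1: early, middle and late vertices.}
Say that $u$ owns the parameters $\lambda_{uw}$ and the parameters $\omega_{uw}$ with $w\ge u$. Let $r(t)$ be the generic rank of the Jacobian of $\phi$ with respect to the parameters owned by $1,\dots,t$. This function is nondecreasing and at most $\kappa$. So $r(t)=r(t')$ for some $t=t_j$ and $t'=t_{j+1}$ with $j\le\kappa$. Call a vertex, and the parameters it owns, \emph{early} if it is at most $t$, \emph{middle} if it lies in $(t,t']$, and \emph{late} otherwise.

Fix generic late parameters, and let $Y\subseteq X(G)$ be the closure of the values of $\phi$ as the other parameters vary. The variety $Y$ is irreducible and $r(t)=r(t')$. Hence, for generic middle parameters, the early parameters alone sweep out a dense subset of $Y$.

\emph{Step 2: translations of $Y$.}
The set $\mathfrak L=\{\tau:Y+\C\tau\subseteq Y\}$ is a linear space. Write $b\cdot c=b^Tc+c^Tb$. For a late vertex $x$, put $\mathfrak b_x=\C b_x$. For a middle vertex $x$, put $\mathfrak b_x=\sum_{x\to w}\mathfrak b_w$, recursively. We claim that
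\begin{equation}\label{eq:translate}
\mathfrak b_x\cdot\mathfrak b_w\subseteq\mathfrak L\quad\text{if $x$ is middle, $w$ is not early, and $w=x$ or $w\bi x$.}
\end{equation}
Changing $\omega_{xw}$ adds to $\phi$ a multiple of $b_x\cdot b_w$, and this matrix does not depend on the early parameters. By Step 1, $b_x\cdot b_w\in\mathfrak L$ for generic middle parameters, and so for all of them.

Now $b_x=\sum_e c_{xe}\lambda_eb_{y(e)}$. Here $e$ runs over the edges from a middle to a late vertex, $y(e)$ is the head of $e$, and $c_{xe}$ is the sum of the monomials of the paths from $x$ to the tail of $e$. The vectors $b_{y(e)}$ with $c_{xe}\ne0$ span $\mathfrak b_x$. Suppose that $w$ is middle and $c_{xe}c_{wf}\ne0$. The polynomials $c$ have nonnegative coefficients, so the coefficient of $\lambda_e\lambda_f$ in $b_x\cdot b_w$ is a nonzero polynomial times $b_{y(e)}\cdot b_{y(f)}$. Therefore the latter matrix lies in $\mathfrak L$. If $w$ is late, take the coefficient of $\lambda_e$ instead. This proves \eqref{eq:translate}.

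\emph{Step 3: the choice of $v$.}
For each early $u$, add a source $u^*$, with an edge $u^*\to w$ of weight $\omega_{uw}$ for each $w>t$ with $u\bi w$. Then $b_{u^*}=\sum_{w>t}\omega_{uw}b_w$. Let $\Gamma$ be the $2t\times k$ matrix with rows $b_u$ and $b_{u^*}$, $u\le t$. The terms of $\phi$ with an early index sum to
\[
\phi_0(\Gamma,\Omega_{[t],[t]})=\sum_{u,w\le t}\omega_{uw}b_u^Tb_w+\sum_{u\le t}b_u\cdot b_{u^*}.
\]
The terms with two late indices sum to a constant $\phi_1$. Setting the middle entries of $\Omega$ to zero shows that
\begin{equation}\label{eq:inY}
\phi_0(\Gamma,\Omega_{[t],[t]})+\phi_1+\mathfrak L\subseteq Y
\end{equation}
for all $\Omega_{[t],[t]}$ with the required support and all $\Gamma$ in the closure of its attainable values.

Place the new sources first in the order. For $t\le s\le t'$, let $L_s$ be the set of edges with tail at most $s$ and head beyond $s$. Then
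\[
\Gamma=A\,M_{t+1}\cdots M_{t'}\,B.
\]
Here $A$ contains the sums over paths that end with an edge of $L_t$, and $B$ contains the vectors $b_y$ of the heads of the edges in $L_{t'}$. The $L_{s-1}\times L_s$ matrix $M_s$ has entry $1$ at $(e,e)$ if $e$ passes over $s$, entry $\lambda_f$ at $(e,f)$ if $e$ enters $s$ and $f$ leaves $s$, and zeros elsewhere. Factor $M_s$ through the set consisting of $s$ and the edges passing over $s$, and replace each entry $1$ of the two factors by a new indeterminate. This makes $M_s$ a network matrix. It creates no new attainable values of $\Gamma$, because the new indeterminates only rescale early and middle edge weights.

Fix the early edge weights, and hence $A$. Group the $M_s$ into products of $k+1$ consecutive factors and apply Lemma~\ref{lem:relax}. The group that can be relaxed contains a vertex $v\notin O$. In particular, relaxing $M_v$ alone keeps $\Gamma$ in the closure of its attainable values. The vertex $v$ may depend on the early edge weights and the late parameters. As there are finitely many vertices, one $v$ serves for a Zariski dense set of these values.

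\emph{Step 4: projecting out $v$.}
The new edges of $G_{V\setminus\{v\}}$ are the edges $u\to w$ with $u\to v\to w$, and the edges $x\bi w$ with $x\leftarrow v\to w$ or $x\bi v\to w$. Relaxing $M_v$ gives an independent weight to every shortcut $u\to v\to w$ and $u^*\to v\to w$. This accounts for the new directed edges and for the new bidirected edges with an early endpoint.

In the projected graph we still have $b_x\in\mathfrak b_x$ for all $x>t$. Also $\mathfrak b_w\subseteq\mathfrak b_v$ for every child $w$ of $v$. So by \eqref{eq:translate}, every term of $\phi$ for the projected graph that is not part of $\phi_0+\phi_1$ lies in $\mathfrak L$. By \eqref{eq:inY}, the value of $\phi$ lies in $Y\subseteq X(G)$. This holds for a Zariski dense set of parameters of $G_{V\setminus\{v\}}$, which completes the proof.
\end{proof}

\section{Subspace trek separation}\label{sec:subspace}

We now look for certificates that are small and easy to find. The graph may have cycles, and $d$ is arbitrary. The last matrix in \eqref{eq:verma} suggests the following class of matrices.

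\begin{definition}
Fix restrictions $(P_t,Q_t)$ for $t\in[T]$, vertices $a_1,\dots,a_m$ and $b_1,\dots,b_n$, which may repeat, and vectors $x_1,\dots,x_m,y_1,\dots,y_n\in\R^T$. The associated \emph{covariance array} with $T$ \emph{channels} is the matrix $M$ with blocks
\[
M_{ij}=\sum_{t=1}^Tx_{it}\,y_{jt}\,\Sigma^{(P_t,Q_t)}_{a_ib_j}.
\]
\end{definition}

Using one channel per term, we can make each $M_{ij}$ any linear combination of restricted covariances of $a_i$ and $b_j$. For a node $z$ of $\tilde G$, let $K_z\subseteq\R^T$ be spanned by the unit vectors $e_t$ with $z\in P_t'\cup Q_t''$. Let $\pi_z$ be the coordinate projection onto $K_z$.

\begin{definition}\label{def:sep}
A \emph{subspace trek separator} for $M$ assigns subspaces $\Out(z)\subseteq\In(z)\subseteq K_z$ to each node $z$ of $\tilde G$ such that
\begin{enumerate}
\item[(a)] $\pi_{a_i'}x_i\in\In(a_i')$ for each row $i$;
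\item[(b)] $\pi_z\Out(w)\subseteq\In(z)$ for each arc $w\to z$;
\item[(c)] $y_j\perp\Out(b_j'')$ for each column $j$.
\end{enumerate}
Its \emph{size} is $\sum_z(\dim\In(z)-\dim\Out(z))$. We write $s(M)$ for the least size of a separator.
\end{definition}

Informally, the rows send vectors along treks, and no column may detect them. A node may pass on only a subspace of what it receives, at a cost of one for each dimension lost.

\begin{theorem}\label{thm:rank}
Let $M$ be a covariance array on any mixed graph.
\begin{enumerate}
\item[(i)] For every $d$, we have $\rank M\le d\,s(M)$ wherever $M$ is defined.
\item[(ii)] Equality holds generically for every even $d\ge4T|V|+2\max(m,n)$.
\item[(iii)] If $T=1$, equality holds generically for every $d\ge1$.
\item[(iv)] If the $x_i$ and $y_j$ are rational, a separator of size $s(M)$ can be found in deterministic polynomial time.
\end{enumerate}
\end{theorem}

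The proof is in Appendix~\ref{app:rank}. Pairs of subspaces also serve as separators in Weaver's linear and matrix versions of Menger's theorem \cite{Weaver}. The part of our proof that treats independent arc weights is a statement of that kind, derived from Theorem~\ref{thm:nc}. For covariances we must in addition deal with the two sides of a trek sharing their parameters.

\begin{example}
Take $T=1$ and $x_i=y_j=1$, so that $M=\Sigma^{(P,Q)}_{A,B}$. Every restricted trek from $A$ to $B$ must meet a node with $\In(z)\ne\Out(z)$. Conversely, let a set $S$ of nodes meet all these treks. Put $\In(z)=\R$ if some walk in $P'\cup Q''$ from $A'$ to $z$ avoids $S$ before $z$, and $\In(z)=0$ otherwise. Put $\Out(z)=0$ on $S$ and $\Out(z)=\In(z)$ elsewhere. This separator has size at most $|S|$. Hence $s(M)$ is the least size of a restricted trek separation. Parts (i) and (iii) thus contain \cite[Theorem 4.4(i)]{DRW} and extend it to cyclic graphs.
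\end{example}

\begin{example}
The $4\times4$ matrix in \eqref{eq:verma} is an array with two unrestricted channels, with $(x_i)=(e_1,e_2,e_2,e_2)$ and $(y_j)=(e_2,e_2,e_1+e_2,e_1+e_2)$. The Verma graph has the following separator of size $3$, so $f_{\rm Verma}$ vanishes.
\[
\begin{array}{c|cccccccc}
z&1'&2'&3'&4'&1''&2''&3''&4''\\\hline
\In&\R^2&\langle e_2\rangle&\langle e_2\rangle&0&\langle e_1\rangle&\langle e_1\rangle&\R^2&\langle e_1-e_2\rangle\\
\Out&\langle e_1\rangle&0&\langle e_2\rangle&0&\langle e_1\rangle&\langle e_1\rangle&\langle e_1-e_2\rangle&\langle e_1-e_2\rangle
\end{array}
\]
\end{example}

\begin{remark}
Part (ii) fails for odd $d$. On the complete bidirected graph with three vertices, the array $M_{ij}=\operatorname{sign}(j-i)\Sigma_{ij}$ is skew-symmetric of order $3d$. It is singular for odd $d$ and generically invertible for $d=2$.
\end{remark}

\section{Nested determinants}\label{sec:nested}

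\subsection{A criterion for every depth}
To give nested determinants a meaning for all $d$, we write them in terms of Schur complements.

\begin{definition}
A \emph{labelled matrix} $E$ has row labels $a_i\in V$ and column labels $b_j\in V$, and its entry $E_{ij}$ is a nested covariance of type $(a_i,b_j)$. A \emph{nested covariance} of type $(a,b)$ is, recursively, one of the following:
\begin{enumerate}
\item[(a)] $c\,\Sigma_{ab}$ with $c\in\mathbb Q$;
\item[(b)] the Schur complement $F_{00}-F_{0*}F_{**}^{-1}F_{*0}$ of a square labelled matrix $F$ whose row $0$ and column $0$ have labels $a$ and $b$.
\end{enumerate}
The matrices $F_{**}$ occurring in $E$ are its \emph{pivots}. We call $E$ \emph{admissible} for $G$ if all pivots are invertible for generic $\Sigma\in\cM(G)$.
\end{definition}

For $d=1$, the entry in (b) is $|F|/|F_{**}|$. If the entries in each row, or in each column, share their pivot, then clearing denominators turns $|E|$ into a determinant of determinants. In this way we obtain the parentally nested determinants of \cite{DRW}, the determinants in their Theorem 5.3 for which all $A_i$ or all $C_j$ are empty, and recursive versions of these. Matrices without pivots already give the graphical constraints of \cite{vOD}.

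The nesting can be undone by a standard bordering trick; compare \cite{HW,vOD}. Suppose $E_{ij}$ is as in (b). Replace it by $F_{00}$ and append $F_{**}$ as a new diagonal block. Place $F_{0*}$ in row $i$ and $F_{*0}$ in column $j$, and fill the other new positions with zeros. This multiplies the determinant by $|F_{**}|$. Repeating the step gives the \emph{linearization} $\hat E$, whose entries have the form $c_{ij}\Sigma_{a_ib_j}$, and
\begin{equation}\label{eq:lin}
|\hat E|=|E|\prod_{\text{pivots}}|F_{**}|.
\end{equation}
Any factorization $c_{ij}=x_i^Ty_j$ presents $\hat E$ as an array with unrestricted channels.

\begin{theorem}\label{thm:nested}
Let $G$ be any mixed graph, and let $E$ be an admissible square labelled matrix. Suppose that $\hat E$ has $N$ rows of blocks, and let $O$ be the set of its labels. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $d$, the determinant $|E|$ vanishes on $\cM_d(G)$ wherever it is defined.
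\item[(ii)] $\hat E$ has a subspace trek separator of size less than $N$.
\item[(iii)] For some $W\supseteq O$ with $|W\setminus O|<N$, the determinant $|\hat E|$ vanishes on $\cM_d(G_W)$ for every $d$.
\end{enumerate}
These conditions can be decided in deterministic polynomial time from $G$ and $\hat E$. They imply that, for $d=1$, every polynomial obtained by multiplying $|E|$ by determinants of pivots lies in $\cI(G)$.
\end{theorem}

\begin{proof}
The pivots are invertible at $\Sigma\otimes I_d$ for generic $\Sigma\in\cM(G)$, and hence generically on $\cM_d(G)$. By \eqref{eq:lin}, condition (i) says that $\hat E$ is singular on $\cM_d(G)$ for all $d$. Theorem~\ref{thm:rank} now gives the equivalence with (ii) and the algorithm. The last assertion is the case $d=1$ of (i).

Assume (ii). Let $W$ consist of $O$ and all $v$ such that $\In\ne\Out$ at $v'$ or $v''$. Then $|W\setminus O|<N$. If a path from $w$ to $z$ has its interior outside $W'\cup W''$, then $\Out(w)\subseteq\In(z)$. So the separator restricts to one for $G_W$, and Theorem~\ref{thm:rank}(i) gives (iii).

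Assume (iii). By Theorem~\ref{thm:rank}(ii), there is a separator of size less than $N$ for $G_W$. For $z\notin W'\cup W''$, let $\In(z)=\Out(z)$ be the sum of the spaces $\Out(w)$ over all $w\in W'\cup W''$ that reach $z$ by a path with interior outside $W'\cup W''$. This extends the separator to $G$ without changing its size.
\end{proof}

\begin{remark}
Consider \cite[Theorem 5.3]{DRW} with both the $A_i$ and the $C_j$ present. Its first hypothesis factors the nested determinant into restricted minors and the determinant of $(\Sigma^{(E_{ij},F_{ij})}_{a_ib_j})_{i,j}$, in the notation used there. Its second hypothesis demands that this last determinant be a restricted minor as well. The matrix is an array with $n^2$ channels, so Theorem~\ref{thm:rank} applies without the second hypothesis. Corollary~\ref{cor:list} needs neither hypothesis.
\end{remark}

\begin{example}[The pentad]
Let two hidden factors be parents of each of $1,\dots,5$. The nested determinant for the pentad in \cite[Example 6.5]{DRW} is
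\[
\begin{vmatrix}|\Sigma_{23,45}|&|\Sigma_{25,34}|\\|\Sigma_{123,145}|&|\Sigma_{125,134}|\end{vmatrix}
=-\begin{vmatrix}
0&\Sigma_{1,45}&\Sigma_{1,34}\\
\Sigma_{23,1}&\Sigma_{23,45}&0\\
-\Sigma_{25,1}&0&\Sigma_{25,34}
\end{vmatrix},
\]
as one sees by taking Schur complements. The $5\times5$ matrix on the right is an array with $(x_i)=(e_1+e_2,e_1,e_1,e_2,e_2)$ and $(y_j)=(e_1-e_2,e_1,e_1,e_2,e_2)$. For an observed $v$, let all four spaces at $v'$ and $v''$ be the span of the $x_i$ with $a_i=v$. For a factor $u$, put $\In(u')=\R^2$ and let the other three spaces be zero. This separator has size $4<5$. So the pentad also arises from separation, with each factor cut twice.
\end{example}

\begin{example}[A cycle]
Take the edges $1\to2\to3\to4\to2$ and $1\to3$. With $\Sigma_{ab\cdot1}=\Sigma_{ab}-\Sigma_{a1}\Sigma_{11}^{-1}\Sigma_{1b}$, put
\[
E_{4b}=\Sigma_{4b}-\Sigma_{41}\Sigma_{31}^{-1}\Sigma_{3b},\qquad
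E_{2b}=\Sigma_{2b\cdot1}-E_{42}^TE_{44}^{-T}\Sigma_{4b\cdot1}.
\]
These are nested covariances, since that class is closed under transposition. In every dimension, the structural equations give $E_{ab}=\Cov(\epsilon_a,X_b)$, and then $E_{a3}=E_{a2}\Lambda_{23}$, for $a\in\{2,4\}$. Hence $(E_{ab})_{a\in\{4,2\},\,b\in\{2,3\}}$ satisfies the conditions of Theorem~\ref{thm:nested}. Clearing denominators gives the doubly nested determinant of \cite[Example 6.4]{DRW}.
\end{example}

\subsection{Globally identifiable graphs}
Let $G$ be acyclic, with $V=[p]$ in topological order, and put $J_i=[i-1]\setminus\sib(i)$, where $\sib(i)=\{j:j\bi i\}$. Suppose that $G$ is \emph{globally identifiable}, meaning that $(\Lambda,\Omega)\mapsto\Sigma$ is injective for $d=1$. By \cite[Lemma 2]{DFS},
\begin{equation}\label{eq:dfs}
[\Omega(I-\Lambda)^{-1}]_{J_i,\pa(i)}\ \text{has full column rank for all $i$, $\Lambda$ and $\Omega$.}
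\end{equation}

We recursively define finite sets $\mathcal R_i$ of vectors $\rho=(\rho(b))_{b\in V}$ of polynomials. Let $k=|\pa(i)|$. Choose distinct $r_1,\dots,r_k\in J_i$ and vectors $\rho_l\in\mathcal R_{r_l}$. Let $\rho(b)$ be the determinant whose columns are indexed by $c\in\pa(i)\cup\{i\}$ and whose rows are $\rho_1(c),\dots,\rho_k(c),\sigma_{bc}$. Let $\kappa_\rho$ be its leading $k\times k$ minor, which is $1$ if $k=0$. The set $\mathcal R_i$ consists of all such $\rho$ with $\kappa_\rho\notin\cI(G)$. Let $\mathcal F_i$ consist of all determinants $|(\rho_l(c))_{l,c}|$ with the same columns, formed from $k+1$ distinct $r_l\in J_i$ and vectors $\rho_l\in\mathcal R_{r_l}$.

\begin{theorem}\label{thm:global}
If $G$ is globally identifiable, then $\cM(G)$ is the set of positive definite matrices at which all recursively nested determinants in $\mathcal F_1\cup\dots\cup\mathcal F_p$ vanish. Each of them arises, by clearing denominators, from a labelled matrix that satisfies the conditions of Theorem~\ref{thm:nested}.
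\end{theorem}

The proof adapts the induction in \cite[Theorem 3.7]{DRW}. The recursion resembles the one in \cite{vOD}, which makes one choice of rows at each vertex and is shown there to be exact for ancestral graphs. Using all choices is what removes spurious solutions. For implicit descriptions by birational methods, see \cite{BS}.

\begin{proof}
Let $\Sigma$ be positive definite. Suppose that $\Sigma_{[i-1],[i-1]}$ lies in the model of the induced subgraph, with parameters $\Lambda$ and $\Omega$. For $r<i$ and $b\in V$, put $\gamma_{rb}=\sigma_{rb}-\sum_{c\in\pa(r)}\lambda_{cr}\sigma_{cb}$. If $b<i$, this is the $(r,b)$ entry of $\Omega(I-\Lambda)^{-1}$.

We claim, by induction on $r<i$, that $\rho(b)=\kappa_\rho\gamma_{rb}$ at $\Sigma$ for all $\rho\in\mathcal R_r$, and that $\kappa_\rho(\Sigma)\ne0$ for some $\rho\in\mathcal R_r$. In the determinant for $\rho(b)$, subtract $\lambda_{cr}$ times column $c$ from column $r$, for each $c\in\pa(r)$. The upper entries of column $r$ become $\kappa_{\rho_l}\omega_{r_lr}=0$, and the last becomes $\gamma_{rb}$. This gives the first claim. By \eqref{eq:dfs} and induction, some choice of rows has $\kappa_\rho(\Sigma)\ne0$. This $\rho$ belongs to $\mathcal R_r$, because $\kappa_\rho$ depends only on $\Sigma_{[i-1],[i-1]}$, which extends to a matrix in $\cM(G)$.

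It follows that $\mathcal F_i$ vanishes at $\Sigma$ exactly when $(\gamma_{rc})_{r\in J_i,\,c\in\pa(i)\cup\{i\}}$ has rank at most $|\pa(i)|$. By \eqref{eq:dfs}, this happens exactly when there are numbers $\lambda_{ci}$ with $\gamma_{ri}=\sum_{c\in\pa(i)}\gamma_{rc}\lambda_{ci}$ for all $r\in J_i$. These equations say that $[(I-\Lambda)^T\Sigma(I-\Lambda)]_{ri}=0$ for $r\in J_i$. So they are solvable exactly when $\Sigma_{[i],[i]}$ lies in the model of its induced subgraph. Induction on $i$ gives the description of $\cM(G)$.

Finally, for $\rho\in\mathcal R_i$ define a nested covariance $E^\rho_b$ of type $(i,b)$ as follows. It is the Schur complement, at the entry $\Sigma_{ib}$, of the matrix with rows $(\Sigma_{cb},(E^{\rho_1}_c)^T,\dots,(E^{\rho_k}_c)^T)$ for $c\in\{i\}\cup\pa(i)$. It is admissible, and it equals $\rho(b)/\kappa_\rho$ for $d=1$. In every dimension,
\[
\Cov(\epsilon_r,X_i)=\sum_{c\in\pa(i)}\Cov(\epsilon_r,X_c)\Lambda_{ci},\qquad r\in J_i.
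\]
By induction this gives $E^\rho_b=\Cov(\epsilon_i,X_b)$. The same identity then shows that the matrices $(E^{\rho_l}_c)_{l,c}$ underlying $\mathcal F_i$ are singular in every dimension.
\end{proof}

\section{Beyond subspace separation: scalar identities}\label{sec:beyond}

Corollary~\ref{cor:list} is efficient only for a fixed polynomial, while Theorem~\ref{thm:nested} ignores identities that are special to $d=1$. We now explain why it is hard to avoid both limitations. \emph{Edmonds' problem} asks whether a square matrix of integer affine forms in commuting variables has determinant zero. No deterministic polynomial-time algorithm for it is known. Even short, efficiently checkable certificates of vanishing would imply circuit lower bounds \cite{KI}.

\begin{theorem}\label{thm:hard}
Edmonds' problem reduces in polynomial time to deciding whether a determinant
\[
\Big|\big(|\Sigma_{A_i\cup\{a_i\},\,B_i\cup\{b_j\}}|\big)_{i,j}\Big|
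\]
lies in $\cI(G)$. This holds even if $G$ is a directed acyclic graph and $(A_i,B_i),(\{a_i\},\{b_j\})$ have the swapping property of \cite[Definition 5.1]{DRW} for all $i,j$.
\end{theorem}

\begin{proof}
Take sources $s_0,\dots,s_K$, each with edges to two vertices $g$ and $h$. For $j\in[n]$, add paths $g\to g_j\to b_j$ and $h\to h_j\to b_j$. Give each $g_j$ and each $h_j$ a private parent that has no other edges.

A row is specified by an index $k$ and two sets $J,J'\subseteq[n]$. It has $a=s_k$ and $B=\{g_j:j\notin J\}\cup\{h_j:j\notin J'\}$, and $A$ is the set of private parents of $B$. In a trek system from $A\cup\{a\}$ to $B\cup\{b_j\}$ with disjoint right sides, each private parent must be joined to its child by the single edge between them. The treks from $A$ to $B$ are thus the same in all systems, and swapping holds.

With matching orders, $\Sigma_{A,B}$ is diagonal and generically invertible, and $\Sigma_{A,B}^{-1}\Sigma_{A,b_j}=\Lambda_{B,b_j}$. Hence entry $j$ of the row is
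\[
|\Sigma_{A,B}|\;\omega_{s_ks_k}\big(\lambda_{s_kg}\,p_j\,1_{j\in J}+\lambda_{s_kh}\,q_j\,1_{j\in J'}\big),
\]
where $p_j=\lambda_{gg_j}\lambda_{g_jb_j}$ and $q_j=\lambda_{hh_j}\lambda_{h_jb_j}$. The ratios $\alpha_k=\lambda_{s_kg}/\lambda_{s_kh}$ and $\tau_j=q_j/p_j$ are algebraically independent. After rescaling rows and columns, the row represents the equation
\[
\alpha_k\sum_{j\in J}z_j+\sum_{j\in J'}\tau_jz_j=0
\]
in unknowns $z_1,\dots,z_n$. With $J'=\emptyset$, we can define a new unknown as $-z_u$ or as $-z_u-z_v$, and we can demand $z_u=0$. The two equations $\alpha_kz_u+\tau_lz_l=0$ and $\alpha_0z_v+\tau_lz_l=0$ determine two new unknowns $z_l$ and $z_v$, with $z_v=\xi_kz_u$ for $\xi_k=\alpha_k/\alpha_0$.

Let $L(\xi_1,\dots,\xi_K)$ be an $m\times m$ instance of Edmonds' problem. Starting from $m$ unknowns $z$, polynomially many of these steps compute the coordinates of $Lz$, with integer coefficients obtained by repeated doubling. Add $m$ equations that set these coordinates to zero. The system is square. It has a nonzero solution over the field of rational functions in the parameters exactly when $|L|=0$.
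\end{proof}

\section{Discussion}\label{sec:discussion}

\subsubsection*{Contributions}
For acyclic graphs, Corollary~\ref{cor:list} gives a necessary and sufficient graphical condition for the vanishing of any nested determinant. For arbitrary mixed graphs, Theorems~\ref{thm:rank} and~\ref{thm:nested} give an efficient separation criterion that captures exactly the constraints valid in every dimension. By Theorem~\ref{thm:global}, those constraints suffice to define all globally identifiable models.

\subsubsection*{Size of choke sets}
Our function $h$ is a tower of exponentials whose height is quadratic in $k$, so the lists $\mathcal H(f)$ cannot be enumerated in practice. Theorem~\ref{thm:nested}(iii) suggests that much smaller sets may suffice.

\begin{problem}
Does Theorem~\ref{thm:choke} hold with a polynomial $h$?
\end{problem}

\subsubsection*{Cycles}
The proof of Theorem~\ref{thm:choke} depends on a topological order. For cyclic graphs we have bounded the size of the projection only for constraints that hold in every dimension.

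\begin{problem}
Does Theorem~\ref{thm:choke} hold for graphs with directed cycles?
\end{problem}

\appendix

\section{Proof for Section~\ref{sec:choke}: long products of network matrices}\label{app:relax}

We prove Lemma~\ref{lem:relax}. The following observation is used three times.

\begin{quote}
$(*)$ Let a function on intervals of integers be monotone under inclusion and take at most $c$ values. Then each interval of length $q^c$ contains an interval that splits into $q$ consecutive subintervals, all with the same value as their union.
\end{quote}
To see this, split the interval into $q$ equal parts. If some part has a different value, repeat inside that part. By monotonicity, this happens at most $c-1$ times. Now put
\[
w=(2k+1)k^2,\quad q_2=5^{w^2+1},\quad q_1=q_2^{\,w+1},\quad q=(2k+1)q_1,\quad\beta(k)=q^{k^2+1}.
\]

\subsection{Reduction to a linearity statement}
Apply $(*)$ to the generic rank of the Jacobian of $\Gamma$ with respect to the indeterminates in an interval of factors. Multiply out each of the $q$ subintervals obtained. Give generic values to the indeterminates outside their union, and absorb those factors into $A$ and $B$. We now have
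\[
\Gamma(\theta)=A\,M_1(\theta_1)\cdots M_q(\theta_q)\,B.
\]
Let $Y$ be the closure of its image. For each $l$, and for generic values of the remaining indeterminates $\theta_{-l}$, the map $\theta_l\mapsto\Gamma$ has dense image in $Y$.

View the product as a layered digraph with one arc for each indeterminate. We call the portion belonging to $M_l$ \emph{part} $l$. Let $a_x$ be the columns of $A$ and $b_y$ the rows of $B$. Distinct paths have distinct monomials. So the linear span of $Y$ is spanned by the matrices $a_xb_y$ for which a path leads from $x$ in the first layer to $y$ in the last. Relaxing any factor keeps $\Gamma$ in this span. It therefore suffices to prove that $Y$ equals its span. Suppose that it does not.

Let $\mathbb F_0$ be the field generated by the entries of $A$ and $B$. Choose a complex point $\theta^*$ whose coordinates are algebraically independent over $\mathbb F_0$, and put $\Gamma^*=\Gamma(\theta^*)$ and $\mathbb F=\mathbb F_0(\Gamma^*)$. The tangent space of $Y$ at $\Gamma^*$ is a proper subspace of the span of $Y$. Choose a linear form $\nu$, defined over $\mathbb F$, that vanishes on the tangent space but not on the span. Then $g(\theta)=\nu(\Gamma(\theta))$ is a nonzero polynomial, and every $\theta$ with $\Gamma(\theta)=\Gamma^*$ is a critical point of $g$.

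The point $\Gamma^*$ has transcendence degree $\dim Y$ both over $\mathbb F_0$ and over $\mathbb F_0(\theta^*_{-l})$. Hence, for each $l$, the coordinates of $\theta^*_{-l}$ are algebraically independent over $\mathbb F$.

\subsection{The paths that contribute to $g$}
Write $\langle a,b\rangle=\nu(ab)$. For a node $z$, let $\mathfrak a_z$ be the span of the $a_x$ such that $x$ reaches $z$, and let $\mathfrak b_z$ be the span of the $b_y$ such that $z$ reaches $y$. Call $z$ \emph{active} if $\langle\mathfrak a_z,\mathfrak b_z\rangle\ne0$. The active nodes are exactly those on paths whose monomials occur in $g$. Cut the product $\Gamma(\theta^*)$ at the layer of $z$. Let $a_z^*$ be column $z$ of the left factor, and let $b_z^*$ be row $z$ of the right factor.

\smallskip
\emph{Claim 1. If a whole part lies between the layers of $z$ and of a later node $z'$, and $\langle\mathfrak a_z,\mathfrak b_{z'}\rangle\ne0$, then $\langle a_z^*,b_{z'}^*\rangle\ne0$.}

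Let part $l$ lie between them. The number in question is the value at $\theta^*_{-l}$ of a polynomial over $\mathbb F$. Its coefficients are the numbers $\langle a_x,b_y\rangle$, one for each pair of paths from $x$ to $z$ and from $z'$ to $y$. The polynomial is nonzero, so algebraic independence gives the claim.

\smallskip
\emph{Claim 2. Suppose that $c$ node-disjoint paths cross part $l$, from $z_i$ to $z_i'$, and that $\langle a^*_{z_i},b^*_{z_i'}\rangle\ne0$ for all $i$. Then $c\le k^2$.}

Fix $\theta_{-l}=\theta^*_{-l}$. Then $g$ is homogeneous in $\theta_l$, and its degree $\delta$ is the length of the part. Its critical locus is a cone. This cone contains the fiber of $\theta_l\mapsto\Gamma$ through $\theta_l^*$, so its codimension is at most $\dim Y\le k^2$. Consider the $c$-dimensional subspace on which all arcs of path $i$ have weight $u_i$ and all other arcs have weight zero. It meets the cone in dimension at least $c-k^2$. On this subspace $g=\sum_i\langle a^*_{z_i},b^*_{z_i'}\rangle u_i^\delta$, which has no nonzero critical point. Hence $c\le k^2$.

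\smallskip
\emph{Claim 3. At most $w$ disjoint paths of active nodes cross $2k+1$ consecutive parts.}

Along a path, $\mathfrak a_z$ increases and $\mathfrak b_z$ decreases, with at most $2k$ changes in total. So each path crosses some part, from $z$ to $z'$ say, with both spaces constant. Then $\langle\mathfrak a_z,\mathfrak b_{z'}\rangle=\langle\mathfrak a_z,\mathfrak b_z\rangle\ne0$. By Claims 1 and 2, each part serves in this way for at most $k^2$ of the paths.

\subsection{A closed matrix semigroup}
Delete the inactive nodes, which does not change $g$. Merge the parts into $q_1$ groups of $2k+1$. By the Lindstr\"om--Gessel--Viennot lemma (see \cite{STD}), the generic rank of the path matrix of an interval of groups is the largest number of disjoint paths crossing it. By Claim 3, this rank is at most $w$. By $(*)$, there are $q_2$ consecutive intervals that all have the same rank $\rho$ as their union. We have $\rho\ge1$ because $g\ne0$.

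Fix $\rho$ disjoint paths across this union. Let $R$ be the path matrix of a run of consecutive intervals. Write $[R]$ for its $\rho\times\rho$ submatrix at the nodes of the fixed paths. Write $R^0$ for its value when the arcs of these paths have weight one and all others have weight zero. The closure of the set of values of $[R]$ is irreducible and contains all diagonal matrices. It grows with the run, as we see by specializing the additional factors to $R^0$. Apply $(*)$ to its dimension, which is at most $w^2$. We obtain five consecutive runs, with matrices $R_1,\dots,R_5$, such that all $[R_i]$ and $[R_1\cdots R_5]$ have the same closure $\mathcal T$.

We show that $\mathcal T$ is a linear space. It is closed under multiplication, since
\[
[R_1R_2^0R_3R_4^0R_5^0]=[R_1][R_3].
\]
Its invertible elements thus form an irreducible closed submonoid of $GL_\rho(\C)$, that is, a connected algebraic subgroup. The Lie algebra of this group contains the diagonal matrices, so it is spanned by matrix units. A product of two matrix units is diagonal or equal to their commutator. Hence the Lie algebra is an associative algebra. Its group of units is connected and has the same Lie algebra, so it equals our subgroup. Taking closures shows that $\mathcal T$ is this algebra.

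\subsection{The contradiction}
Fix all indeterminates outside $R_2,R_3,R_4$ at their values in $\theta^*$, and consider
\[
Z=R_1^*R_2R_3R_4R_5^*.
\]
The matrices $R_1^*$ and $R_5^*$ have rank $\rho$, and $[R_1^*]$ and $[R_5^*]$ are invertible. So all rows of $R_1^*$ are linear combinations of its rows at the fixed paths, and likewise for the columns of $R_5^*$. Consequently $Z$, and with it $g$, is a fixed linear function of $[Z]\in\mathcal T$.

Taking $R_2=R_2^0$ and $R_4=R_4^0$ gives $[Z]=[R_1^*][R_3][R_5^*]$. These matrices form a set of dimension $\dim\mathcal T$. Hence the map from the remaining indeterminates to $[Z]\in\mathcal T$ is dominant, and its differential is surjective at the generic point $\theta^*$. But $\theta^*$ is a critical point of $g$, and $\mathcal T$ is a linear space. So the linear function vanishes on $\mathcal T$, and $g$ is identically zero in the indeterminates of $R_2,R_3,R_4$.

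Now take a path whose monomial occurs in $g$, and let it cross these three runs from $z$ to $z'$. In the specialized polynomial, the monomial of this subpath has coefficient $\langle a_z^*,b_{z'}^*\rangle$, which is nonzero by Claim 1. This contradiction proves Lemma~\ref{lem:relax}. \qed

\section{Proof for Section~\ref{sec:subspace}: the rank formula}\label{app:rank}

We prove Theorem~\ref{thm:rank}. Formula \eqref{eq:walks} defines $M(\Theta)$ for generic $d\times d$ arc weights $\Theta$, whether or not they come from a pair $(\Lambda,\Omega)$. Consider the linear map
\[
\mathcal L(\Theta):\Big(\R^m\oplus\bigoplus_zK_z\Big)\otimes\R^d\longrightarrow\Big(\bigoplus_zK_z\oplus\R^n\Big)\otimes\R^d.
\]
Its arguments are row vectors $\xi_i\in\R^d$ and $T\times d$ matrices $S_z$ with columns in $K_z$. Its components at a node $z$ and at a column $j$ are
\[
-S_z+\sum_{i:\,a_i'=z}\pi_zx_i\xi_i+\sum_{w\to z}\pi_zS_w\Theta_{wz}
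\qquad\text{and}\qquad y_j^TS_{b_j''}.
\]
Suppose that $M(\Theta)$ is defined. Setting the node components to zero determines the $S_z$ from $\xi$, one channel at a time. By \eqref{eq:walks}, component $j$ then equals $\sum_i\xi_iM_{ij}$. Therefore
\begin{equation}\label{eq:kernel}
\dim\ker\mathcal L(\Theta)=md-\rank M(\Theta).
\end{equation}

\subsection{Proof of (i)}
Take a separator of size $s$. The map $\mathcal L(\Theta)$ sends $(\R^m\oplus\bigoplus_z\Out(z))\otimes\R^d$ into $(\bigoplus_z\In(z))\otimes\R^d$. Its kernel thus has dimension at least $d(m-s)$, and \eqref{eq:kernel} gives $\rank M\le ds$.

\subsection{Independent arc weights}
Let $\mathcal X$ be spanned by the following maps, each from one summand of $\R^m\oplus\bigoplus_zK_z$ to one summand of $\bigoplus_zK_z\oplus\R^n$. Here $\R^m$ and $\R^n$ are split into their coordinate lines.
\begin{itemize}
\item For each row $i$, the map $\xi_i\mapsto\pi_{a_i'}x_i\xi_i$.
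\item For each node $z$, the identity of $K_z$.
\item For each arc $w\to z$, the map $\pi_z:K_w\to K_z$.
\item For each column $j$, the map $y_j^T$ from $K_{b_j''}$ to the $j$th coordinate line.
\end{itemize}
Let $c$ be as in Theorem~\ref{thm:nc}, and let $e\ge2T|V|+\max(m,n)$. An element of $\mathcal X\otimes\R^{e\times e}$ attaches an $e\times e$ matrix to each of these maps. Generically, the matrices attached to rows, nodes and columns are invertible. Changing bases in the summands of the target and in the summands $\xi_i$ then brings the element to the form $\mathcal L(\Theta)$. By Theorem~\ref{thm:nc} and \eqref{eq:kernel},
\begin{equation}\label{eq:untied}
\rank M(\Theta)=e(m-c)\quad\text{for generic independent $e\times e$ weights.}
\end{equation}

Next let $U$ satisfy $\dim U-\dim\mathcal XU=c$. None of the following changes decreases this difference. First, replace $U$ by the direct sum of its projections to the summands, which leaves $\mathcal XU$ unchanged. Second, add each missing coordinate line of $\R^m$, which raises $\dim\mathcal XU$ by at most one. Third, if $y_j$ is not orthogonal to $U\cap K_{b_j''}$, intersect that summand with $y_j^\perp$. This lowers $\dim U$ by one and removes the $j$th coordinate line from $\mathcal XU$.

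We end with $U=\R^m\oplus\bigoplus_z\Out(z)$ and $\mathcal XU=\bigoplus_z\In(z)$ for certain subspaces. By the definition of $\mathcal X$, they form a separator, and its size is $m-c$.

\subsection{Proof of (ii) and (iv)}
Each arc $\alpha$ has a mirror image $\bar\alpha$, obtained by reversing it and exchanging left with right nodes. Weights come from a pair $(\Lambda,\Omega)$ with $\Omega$ symmetric exactly when $\Theta_{\bar\alpha}=\Theta_\alpha^T$ for all $\alpha$. The parameters of $\cM_d(G)$ are Zariski dense among the complex weights with this symmetry.

Let $d=2e$, and take generic independent $e\times e$ weights $\Theta_\alpha$. Choose a complex matrix $C$ with $C^TC=\left(\begin{smallmatrix}0&I_e\\I_e&0\end{smallmatrix}\right)$, and put
\[
\hat\Theta_\alpha=C\begin{pmatrix}\Theta_\alpha&0\\0&\Theta_{\bar\alpha}^T\end{pmatrix}C^{-1}.
\]
Conjugation by $C^TC$ exchanges the two diagonal blocks, so $\hat\Theta_\alpha^T=\hat\Theta_{\bar\alpha}$. Up to changes of basis, $M(\hat\Theta)$ is the direct sum of the arrays for the weights $(\Theta_\alpha)$ and $(\Theta_{\bar\alpha}^T)$. Both families are generic, so \eqref{eq:untied} gives $\rank M(\hat\Theta)=d(m-c)$. The generic rank of $M$ is therefore at least $d(m-c)\ge d\,s(M)$. Together with (i), this proves (ii) and shows that $s(M)=m-c$.

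For (iv), Theorem~\ref{thm:nc} finds $U$ in polynomial time, and the three changes above require only linear algebra.

\subsection{Proof of (iii)}
By tensoring with $I_d$, it suffices to treat $d=1$. For $T=1$, the space $\mathcal X$ is spanned by matrix units. K\H{o}nig's matching theorem then shows that its generic element has a kernel of dimension $c$. So \eqref{eq:untied} holds with $e=1$, and some minor of $M(\Theta)$ of order $s(M)$ is nonzero. Let $I$ and $J$ be its row and column sets.

We identify the left and right weights by the Cauchy--Binet argument of \cite{STD,DRW}. Write $M(\Theta)=L^T\tilde\Omega R$, where $L$ depends only on the weights of the left arcs and $R$ only on those of the right arcs. The matrix $\tilde\Omega$ has the support of $\Omega$ but need not be symmetric. Every such matrix has the form $C_1^T\diag(u)C_2$, where $C_1$ and $C_2$ have a row $e_v^T$ for each vertex $v$ and a row supported on $\{v,w\}$ for each edge $v\bi w$. The minor equals
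\[
\sum_S\Big(\prod_{s\in S}u_s\Big)\,\big|(C_1L)_{S,I}\big|\,\big|(C_2R)_{S,J}\big|.
\]
For some $S$, both determinants are nonzero rational functions. Their product remains nonzero when we identify the left weights with the right weights and $C_1$ with $C_2$. Different sets $S$ carry different monomials in $u$, so the minor remains nonzero. The matrix $\tilde\Omega$ is now symmetric, and Zariski density completes the proof. \qed

\end{document}
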